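# Worst-Case Lower Bounds for Distributed Inner Product Estimation with Nonadaptive Local Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of copies needed to estimate the overlap of two unknown, possibly mixed, $n$-qubit states from nonadaptive projective single-qubit measurements. Three of the bounds allow arbitrary classical post-processing and hold for additive error $2^{-n}\le\varepsilon\le1/400$. The standard local Clifford protocol needs $\Omega(\sqrt{3.25^n}/(n\varepsilon))$ copies per party, whatever common number of shots it uses per setting. The same holds for independent Pauli shadows. Every nonadaptive Pauli protocol needs $\Omega((\sqrt7-1)^n/(n\varepsilon))$ copies, and every nonadaptive product-basis protocol needs $\Omega(\sqrt{2.5^n}/\varepsilon)$. Finally, under local Haar sampling, the standard Hamming-distance estimator needs $\Omega(\sqrt{3.399^n})$ copies to reach error and failure probability $10^{-3}$. The known upper bound for this estimator is $\mathcal O(\sqrt{3.804^n})$.

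## I. Introduction

In distributed inner product estimation (DIPE), Alice holds copies of an unknown $n$-qubit state $\rho$ and Bob holds copies of $\sigma$. They must estimate $\operatorname{Tr}[\rho\sigma]$ without quantum communication [1]. Anshu, Landau and Liu [2] proved that $\Theta(\sqrt{2^n})$ copies are necessary and sufficient at fixed accuracy, using measurements that entangle all the qubits of a copy. We ask how close one can come to this rate by measuring each qubit separately, in bases chosen in advance.

Local randomized measurements (LRM) were applied to DIPE by Elben *et al.* [1] and demonstrated across platforms by Zhu *et al.* [3]. Zheng *et al.* [4] found an average-case cost of $\mathcal O(\sqrt{2.5^n})$. Huang, Wang and Xu [5] proved the worst-case upper bounds in Tab. I and asked for lower bounds. Acharya *et al.* [6] then improved the high-precision term for Pauli shadows, and Grewal *et al.* [7] gave a nonadaptive Pauli estimator of the Frobenius distance. The $\widetilde\Theta(\sqrt{10^n})$ complexity of single-qubit mixedness testing (see [6, Sec. 2]) constrains DIPE only at errors of order $2^{-n}$ or smaller. At fixed accuracy, we know of no published lower bound for general nonadaptive local protocols beyond that of [2].

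We obtain such bounds in three steps. First, we construct states whose overlap is encoded in the coherence between a product vector and a random vector of large Hamming weight. We bound the information that any list of product bases collects about this coherence. Second, we evaluate the bound for Pauli bases and for arbitrary bases. Third, we prove a stronger bound for the particular estimator analyzed in [5].

| Protocol | Post-processing | Lower bound (this work) | Upper bound in [5] |
|---|---|---|---|
| Single-qubit Clifford ensemble | arbitrary | $\sqrt{3.25^n}\approx1.803^n$ (Thm. 2) | $\sqrt{5.25^n}\approx2.291^n$ |
| Independent Pauli shadows | arbitrary | $\sqrt{3.25^n}$ (Cor. 6) | $\sqrt{7.5^n}\approx2.739^n$ |
| Best nonadaptive Pauli protocol | arbitrary | $(\sqrt7-1)^n\approx1.646^n$ (Thm. 3) | $\sqrt{5.25^n}$ |
| Best nonadaptive product-basis protocol | arbitrary | $\sqrt{2.5^n}\approx1.581^n$ (Thm. 4) | $\sqrt{3.804^n}\approx1.950^n$ |
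| Single-qubit Haar ensemble | Hamming kernel | $\sqrt{3.399^n}\approx1.844^n$ (Thm. 5) | $\sqrt{3.804^n}$ |

**Table I. Worst-case copies per party.** The error and failure probability are sufficiently small constants. Constant and polynomial factors are omitted. The general lower bound of [2] is $\sqrt{2^n}\approx1.414^n$.

The proofs use Ingster's $\chi^2$ method [8]. Perturbing a state in directions that the allowed measurements see poorly is an idea of Liu and Acharya [9] and Acharya *et al.* [10]. Lee and Wadhwa [11] use Gaussian priors and track the posterior in their purity lower bounds. Those constructions perturb the maximally mixed state linearly, which changes overlaps by exponentially small amounts. To obtain a constant change while keeping the state positive, we must include a term quadratic in the hidden vector. The main new step is to condition on all outcomes produced by this term and to show that the posterior remains strongly log-concave.

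**Organization.** Sec. II defines the protocols. Sec. III gives the hard states and the Clifford and Haar results. Sec. IV treats independent shadows. The proofs are in the appendices.

**Notation and conventions.** For an operator $M$ and a vector $y$, we write $M(y)=\langle y|M|y\rangle$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $\|\cdot\|$ is the vector or operator norm. The binary entropy $h$ is in nats. Total variation distance is denoted by $\mathrm{TV}$. Implied constants are absolute, and $o(1)$ refers to $n\to\infty$, uniformly over protocols.

## II. DIPE with Nonadaptive Local Measurements

A *setting* is a product of $n$ orthonormal single-qubit bases. A *nonadaptive product-basis protocol* with $N$ copies per party draws a list of $2N$ settings from an arbitrary joint law that does not depend on the inputs. Alice measures one copy of $\rho$ in each of the first $N$ settings. Bob measures one copy of $\sigma$ in each of the others. The output is any function of the outcomes and of the protocol's randomness. The protocol is *$\varepsilon$-accurate* if, for every pair of states, its output is within $\varepsilon$ of $\operatorname{Tr}[\rho\sigma]$ with probability at least $2/3$.

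A *Pauli protocol* is such a protocol with all settings in $\{X,Y,Z\}^n$. It has *independent equal blocks* if it draws $N_U$ independent pairs of settings, one setting for each party, and uses every pair for $N_M$ shots. Thus $N=N_UN_M$. The pairs may have arbitrary and different laws.

The LRM protocols of [1, 5] draw $N_U$ independent settings $U_l$, shared by both parties, from the single-qubit Clifford or Haar ensemble. They output

$$
\widehat X_f=\frac1{N_UN_M^2}\sum_{l=1}^{N_U}\sum_{j,k=1}^{N_M}f(\boldsymbol s_{l,j},\boldsymbol t_{l,k}),\qquad f(\boldsymbol s,\boldsymbol t)=\prod_{i=1}^n\frac{1+3s_it_i}{2},\tag{1}
$$

where outcomes are written as signs. By [5, Thm. 2], $f$ is the only unbiased Hamming-distance kernel.

The overlap is invariant under a common unitary. An accurate protocol therefore remains accurate when all its settings are rotated by one product unitary, which may be fixed or random.

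## III. Main Results for DIPE with Nonadaptive Local Measurements

### A. Hard states and the information operator

Split the qubits into a *buffer* of $k\ge1$ qubits and a *signal register* of $m=n-k$ qubits. On the buffer, fix product vectors $|a\rangle=\bigotimes_i|a_i\rangle$ and $|b\rangle=\bigotimes_i|a_i^\perp\rangle$. On the signal register, fix a set $S$ of $D$ strings with a common Hamming weight $w\ge1$, and let $\Pi$ project onto their span. For a parameter $0\le q<1$, put

$$
o=|0^m\rangle\langle0^m|,\qquad \tau=\Pi/D,\qquad \omega=\operatorname{diag}(1-q,q),\qquad \nu=\tfrac13\left(o+\tau+\omega^{\otimes m}\right).
$$

Let $\eta=3\varepsilon$. For a vector $g$ in the range of $\Pi$, write $\phi=g/\sqrt D$ and define

$$
\begin{aligned}
|\Psi_\pm\rangle&=\tfrac12|a\rangle|0^m\rangle\pm\sqrt\eta\,|b\rangle|\phi\rangle,\\
\rho_\pm&=|\Psi_\pm\rangle\langle\Psi_\pm|+\left(\tfrac12-\eta\|\phi\|^2\right)|b\rangle\langle b|\otimes\tau+\frac14\,\frac{\mathbb I}{2^k}\otimes\nu .
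\end{aligned}\tag{2}
$$

These are states when $\|\phi\|^2\le2$ and $\varepsilon\le1/400$. Alice receives $\rho_+$, and Bob receives $\rho_+$ or $\rho_-$ with the same random $g$.

For a single-qubit basis $\{|s\rangle\}$, define

$$
W^{(1)}=\sum_s\frac{|\langle s|0\rangle|^2}{\omega(s)}\,|s\rangle\langle s|,\qquad 0/0:=0.\tag{3}
$$

Let $W_t$ be the tensor product of these operators over the signal qubits of setting $t$. We call $W=\sum_{t=1}^{2N}W_t$ the *information operator*. Also let $\gamma_t=\prod_{i=1}^k\sin\vartheta_{t,i}$, where $\vartheta_{t,i}$ is the Bloch angle between $a_i$ and the axis measured on buffer qubit $i$.

**Lemma 1.** *Let $n$ exceed an absolute constant, and let $2^{-n}\le\varepsilon\le1/400$. Consider an $\varepsilon$-accurate nonadaptive product-basis protocol and a fixed choice of $k,a,S,q$. Suppose that*

1. *with probability at least $0.99$, every setting has $\gamma_t^2\le1/(4n)$;*
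2. *$D\ge(3/2)^n$ and $\varepsilon N\le D^{24/25}$.*

*Then, with the expectation taken over the settings,*

$$
\mathbb E\,\|\Pi W\Pi\|_2\ge\frac{nD}{120\,\varepsilon}.\tag{4}
$$

The proof is in Appx. A. The first condition lets us attribute each outcome either to the population $|\phi\rangle\langle\phi|$ or to the coherence that carries the sign. The second ensures that the population outcomes leave the posterior of $g$ strongly log-concave.

### B. DIPE with single-qubit Clifford ensemble

The results of this subsection are proved in Appx. B.

**Theorem 2.** *Let $2^{-n}\le\varepsilon\le1/400$. Every $\varepsilon$-accurate Pauli protocol with independent equal blocks uses*

$$
N=\Omega\!\left(\frac{\sqrt{3.25^n}}{n\varepsilon}\right).
$$

*In particular, this holds for the single-qubit Clifford protocol with any $(N_U,N_M)$ and any post-processing.*

The constant has a simple origin. A Pauli setting detects the coherence between $|0^m\rangle$ and $|x\rangle$ only if it avoids $Z$ on the support of $x$. A random setting does so with probability $(2/3)^{|x|}$. The noise variance of the amplitude $\phi(x)$ is then of order $(3/2)^{|x|}/N$. An inner product accumulates the squares of these variances, and $\sum_x(9/4)^{|x|}=(13/4)^m$.

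Thm. 2 covers biased and nonlinear estimators, including those that compare outcomes from different settings. If the settings may be dependent, or may receive unequal numbers of shots, we obtain a smaller exponent.

**Theorem 3.** *Let $2^{-n}\le\varepsilon\le1/400$. Every $\varepsilon$-accurate nonadaptive Pauli protocol uses*

$$
N=\Omega\!\left(\frac{(\sqrt7-1)^n}{n\varepsilon}\right).
$$

### C. DIPE with single-qubit Haar ensemble

The results of this subsection are proved in Appx. C. The first applies to Haar sampling and to every other nonadaptive choice of axes.

**Theorem 4.** *Let $n$ be sufficiently large and $2^{-n}\le\varepsilon\le1/400$. Every $\varepsilon$-accurate nonadaptive product-basis protocol uses*

$$
N\ge\frac{\sqrt{2.5^n}}{\varepsilon}.
$$

Thus no such protocol has a worst-case rate below the average-case rate found in [4]. For the estimator in Eq. (1), we can go further.

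**Theorem 5.** *Fix $0<c<18e^{-5/3}=3.3997\ldots$, and let $n$ be sufficiently large in terms of $c$. Suppose that, under single-qubit Haar sampling with some allocation $(N_U,N_M)$,*

$$
\mathbb P\left(|\widehat X_f-\operatorname{Tr}[\rho\sigma]|>10^{-3}\right)\le10^{-3}
$$

*for all states $\rho,\sigma$. Then $N_U\ge(c/3)^n$ and $N\ge\sqrt{c^n}$.*

This theorem concerns the failure probability itself, so it also limits analyses that avoid Chebyshev's inequality. Together with [5, Appx. D3], it places the base of the worst-case copy count of this estimator between $1.843$ and $1.951$.

## IV. DIPE with Independent Single-Qubit Classical Shadows

Independent Pauli shadows [12] have independent equal blocks with $N_M=1$. So does any deterministic list of Pauli settings, because constant random variables are independent. Thm. 2 therefore gives the following.

**Corollary 6.** *Let $2^{-n}\le\varepsilon\le1/400$. Any $\varepsilon$-accurate estimator based on independent Pauli shadows needs $\Omega(\sqrt{3.25^n}/(n\varepsilon))$ snapshots per party. The same bound holds for any fixed list of Pauli settings, with arbitrary repetitions.*

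## V. Conclusions

At small fixed error, no post-processing can take the Clifford or Pauli-shadow bounds of [5] below $\sqrt{3.25^n}$, up to a factor of order $n$. No nonadaptive choice of product bases can go below $\sqrt{2.5^n}$. For the Haar estimator of [5], a sharper analysis can lower the constant $3.804$ at most to $3.399$. The proofs of Thms. 2–4 only use the ability to distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_2^2\ge4\varepsilon$, so those bounds also apply to this verification problem.

Our bounds are asymptotic, and they do not match the upper bounds in Tab. I. The exact exponents remain open. The hard states in Eq. (2) are mixed, and the argument does not cover a promise of purity or adaptive measurements.

---

# Supplemental Material

Appx. A proves Lem. 1. Appx. B proves Thms. 2 and 3. Appx. C proves Thms. 4 and 5.

## Appendix A: Proof of Lem. 1

### 1. Two standard inequalities

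**Matrix Chernoff bound** [13, Thm. 1.1]. Let $H$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most one. If $\|\mathbb EH\|\le M\le L$, then

$$
\mathbb P(\|H\|\ge L)\le D\,(eM/L)^L.\tag{A1}
$$

**Brascamp–Lieb inequality** [14]. A probability density proportional to $e^{-V}$ on a convex body in $\mathbb R^d$, with $\nabla^2V\succeq\mathbb I$, has covariance at most $\mathbb I$.

Every exponential tilt of such a density satisfies the same hypothesis. Its log-Laplace transform therefore has Hessian at most $\mathbb I$ everywhere. If the density is even, it has mean zero, and hence

$$
\mathbb E\,e^{v\cdot g}\le e^{\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d.\tag{A2}
$$

We identify the range of $\Pi$ with $\mathbb R^{2D}$ and use a dot for the real inner product. Throughout this appendix, $\eta\le3/400$.

### 2. Reduction to testing the sign

Write $\rho_\pm=\Lambda_g+\Gamma\pm\Delta_g$, where

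$$
\begin{aligned}
\Lambda_g&=|b\rangle\langle b|\otimes\left[\eta|\phi\rangle\langle\phi|+\left(\tfrac12-\eta\|\phi\|^2\right)\tau\right],\\
\Gamma&=\tfrac14|a\rangle\langle a|\otimes o+\tfrac14\,2^{-k}\,\mathbb I\otimes\nu,\\
\Delta_g&=\tfrac{\sqrt\eta}{2}\left(|b\rangle\langle a|\otimes|\phi\rangle\langle0^m|+\text{h.c.}\right).
\end{aligned}
$$

Their traces are $1/2$, $1/2$ and $0$. Since $a\perp b$, the operator $\Delta_g$ is Hilbert–Schmidt orthogonal to $\Lambda_g+\Gamma$. The difference $\Lambda_g-\Lambda_0$ is traceless and supported on $|b\rangle\langle b|\otimes\Pi$. On that subspace $\Lambda_0+\Gamma$ is a multiple of the identity, because the strings in $S$ have equal weight. With $\theta=\operatorname{Tr}[(\Lambda_0+\Gamma)^2]$, we obtain

$$
\operatorname{Tr}[\rho_+\rho_\pm]=\theta+\eta^2\|\phi\|^4(1-1/D)\pm\tfrac12\eta\|\phi\|^2 .\tag{A3}
$$

If $3/4\le\|\phi\|^2\le2$, the upper sign gives at least $\theta+0.375\eta$ and the lower sign gives at most $\theta-0.36\eta$. Both margins exceed $\varepsilon=\eta/3$.

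Draw $g$ from the Gaussian density proportional to $e^{-\|g\|^2}$, conditioned on $3/4\le\|\phi\|^2\le2$. For a given list of settings, let $\mathsf P_\pm$ be the law of all outcomes on input $(\rho_+,\rho_\pm)$, averaged over $g$. Comparing the protocol's output with $\theta$ identifies either sign with probability at least $2/3$. Averaging over the settings,

$$
\mathbb E\,\mathrm{TV}(\mathsf P_+,\mathsf P_-)\ge1/3.\tag{A4}
$$

We will show that every fixed list with $\gamma_t^2\le1/(4n)$ for all $t$ satisfies

$$
\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le\frac{36\,\varepsilon}{nD}\|\Pi W\Pi\|_2+o(1).\tag{A5}
$$

The remaining lists contribute at most $0.01$ to Eq. (A4). For large $n$, the first term in Eq. (A5) therefore has expectation at least $0.3$, which is Eq. (4).

### 3. Separating population and coherence outcomes

Fix such a list. Write an outcome vector as $y=r\otimes s$, with $r$ on the buffer and $s$ on the signal register. Let $e_s=\Pi s/\|\Pi s\|$, with $e_s=0$ if $\Pi s=0$. In each setting,

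$$
|\langle s|\phi\rangle|^2=\tau(s)|\langle e_s|g\rangle|^2,\qquad \sum_s\tau(s)|e_s\rangle\langle e_s|=\Pi/D.\tag{A6}
$$

Define the symmetric convex body

$$
K=\left\{g:\ \|g\|^2\le2D,\ \ |\langle e_s|g\rangle|^2\le4n\text{ for every }s\text{ in every setting}\right\}.
$$

Since $N\le D/\varepsilon\le4^n$, there are at most $2\cdot8^n$ vectors $s$. Under the unconditioned Gaussian, each of their constraints fails with probability at most $e^{-4n}$. Also, $\|\phi\|^2$ has mean $1$ and variance $1/D$. Both $K$ and the event $3/4\le\|\phi\|^2\le2$ thus have probability $1-o(1)$. At a cost of $o(1)$ in Eq. (A5), we replace the prior by the Gaussian conditioned on $K$.

In setting $t$, we have $|\langle r|b\rangle\langle a|r\rangle|=2^{-k}\gamma_t$. Hence, for every $g$,

$$
|\Delta_g(y)|\le2^{-k}\gamma_t\sqrt{\eta\,o(s)}\,|\langle s|\phi\rangle|,\qquad \Gamma(y)\ge\frac{2^{-k}}{12}\left(o(s)+\tau(s)+\omega^{\otimes m}(s)\right).\tag{A7}
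$$

For $g\in K$, Eqs. (A6) and (A7) give

$$
|\Delta_g(y)|\le2^{-k}\sqrt{\eta\,o(s)\tau(s)}\le6\sqrt\eta\,\Gamma(y)\le\Gamma(y).
$$

Thus $2\Lambda_g(y)$ and $2(\Gamma(y)\pm\Delta_g(y))$ are probability distributions. Each outcome can be generated by tossing a fair coin and sampling from the first or from the second. Call these *population* and *coherence* outcomes.

We reveal the coins, which can only increase the total variation distance. The joint law of $g$, the coins and the population outcomes is the same for both signs.

### 4. The posterior given the population outcomes

By Eq. (A6), $\Lambda_g(y)=|\langle r|b\rangle|^2\,\tau(s)\,\ell_s(g)$, where

$$
\ell_s(g)=\tfrac12-\eta\|g\|^2/D+\eta|\langle e_s|g\rangle|^2 .
$$

On $K$ we have $0.48\le\ell_s\le n$. Given the coins and the population outcomes of both parties, $g$ has density proportional to $e^{-V}$ on $K$, with

$$
V(g)=\|g\|^2-\sum_{\rm pop}\ln\ell_s(g).
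$$

This density is even. Let $H=\sum_{\rm pop}|e_s\rangle\langle e_s|$. In any real direction $v$,

$$
\partial_v^2\ln\ell_s\le\frac{\partial_v^2\ell_s}{\ell_s}\le5\eta|\langle e_s|v\rangle|^2,\qquad\text{so}\qquad \partial_v^2V\ge(2-5\eta\|H\|)\|v\|^2 .
$$

The posterior therefore satisfies Eq. (A2) whenever $\|H\|\le L:=1/(5\eta)$.

Given $g\in K$, the matrix $H$ is a sum of $2N$ independent terms, with a zero term for each coherence outcome. By Eq. (A6), each term has mean

$$
\sum_s\tau(s)\ell_s(g)|e_s\rangle\langle e_s|\preceq n\Pi/D.
$$

Apply Eq. (A1) with $M=2Nn/D$. For large $n$,

$$
eM/L=30e\,n\varepsilon N/D\le82\,nD^{-1/25}<1.
$$

Since $L\ge80/3$ and $D\ge(3/2)^n$,

$$
\mathbb P(\|H\|\ge L)\le(82n)^{80/3}D^{-1/15}=o(1).\tag{A8}
$$

### 5. The coherence outcomes

Condition on coins and population outcomes for which $\|H\|\le L$. Let $\mathsf P'_\pm$ be the conditional laws of the coherence outcomes. Let $\mathsf Q$ be the law under which these outcomes are independent with distributions $2\Gamma(y)$.

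The function $\Delta_g(y)$ is real-linear in $g$ and vanishes when $\Gamma(y)=0$. Write $\Delta_g(y)=\Gamma(y)\,u_y\cdot g$, and set

$$
J_t=\sum_{y\text{ in setting }t}2\Gamma(y)\,u_yu_y^{\mathsf T},\qquad J=\sum_{\rm coh}J_t .
$$

Using Eq. (A7) and summing over the $2^k$ buffer outcomes, we find for every $g$ that

$$
g\cdot J_tg=\sum_y\frac{2\Delta_g(y)^2}{\Gamma(y)}\le24\eta\gamma_t^2\sum_s\frac{o(s)}{\omega^{\otimes m}(s)}|\langle s|\phi\rangle|^2\le\frac{6\eta}{nD}\langle g|W_t|g\rangle .
$$

Viewing a Hermitian matrix as a real matrix doubles the multiplicity of each eigenvalue. Therefore

$$
\|J\|_2\le\sqrt2\,\frac{6\eta}{nD}\|\Pi W\Pi\|_2.\tag{A9}
$$

The likelihood ratio of $\mathsf P'_\pm$ to $\mathsf Q$ is the posterior mean of $\prod_{\rm coh}(1+\varsigma_t\,u_{y_t}\cdot g)$, where $\varsigma_t$ is the sign of the state measured in setting $t$. Let $g,g'$ be independent posterior samples. Since $\sum_y\Delta_g(y)=0$ and $\varsigma_t^2=1$,

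$$
1+\chi^2(\mathsf P'_\pm\|\mathsf Q)=\mathbb E\prod_{\rm coh}(1+g\cdot J_tg')\le\mathbb E\,e^{g\cdot Jg'}.
$$

The inequality is valid because each factor is the mean of a product of two nonnegative likelihood ratios.

Suppose that $\|J\|_2^2\le1/2$, and let $\zeta$ be an independent standard real Gaussian vector. Applying Eq. (A2) first to $g'$ and then to $g$ gives

$$
\mathbb E\,e^{g\cdot Jg'}\le\mathbb E\,e^{\|Jg\|^2/2}=\mathbb E\,e^{\zeta\cdot Jg}\le\mathbb E\,e^{\|J\zeta\|^2/2}=\det(\mathbb I-J^2)^{-1/2}\le1+\|J\|_2^2 .
$$

The last step uses $\det(\mathbb I-J^2)\ge1-\|J\|_2^2$. From $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality,

$$
\mathrm{TV}(\mathsf P'_+,\mathsf P'_-)\le\sqrt2\,\|J\|_2.
$$

This bound is trivially true when $\|J\|_2^2>1/2$. Combining it with Eqs. (A8) and (A9) proves Eq. (A5) and the lemma. ∎

## Appendix B: DIPE with single-qubit Clifford ensemble

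In this appendix, take $k=\lceil\log_{3/2}(4n)\rceil$ and give each $a_i$ the Bloch vector $(1,1,1)/\sqrt3$. Every Pauli setting then has $\gamma_t^2=(2/3)^k\le1/(4n)$, so condition 1 of Lem. 1 holds. Moreover,

$$
(\sqrt7-1)^k\le3.25^{k/2}\le(3/2)^{3k/2}\le(6n)^{3/2}.\tag{B1}
$$

Take $q=0$. Then $W^{(1)}=\mathbb I$ for the $X$ and $Y$ bases, and $W^{(1)}=|0\rangle\langle0|$ for the $Z$ basis. Say that a setting *sees* $x\in\{0,1\}^m$ if it has no $Z$ on the support of $x$. The operator $W_t$ projects onto the strings seen by setting $t$.

### 1. Proof of Thm. 2

**Number of blocks.** For $F\in\{X,Y,Z\}^n$, let $|F_+\rangle$ and $|F_-\rangle$ be the products of its local $+1$ and $-1$ eigenvectors. Give Alice the GHZ state $(|F_+\rangle+|F_-\rangle)/\sqrt2$. Give Bob either the same state or the one with the opposite sign. The two overlaps are $1$ and $0$.

If a setting agrees with $F$ on some qubit, each outcome vector is orthogonal to $|F_+\rangle$ or to $|F_-\rangle$. The two signs then give the same distribution. So, with probability at least $1/3$, one of Bob's settings must differ from $F$ on every qubit. Averaging over $F$ gives

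$$
N_U(2/3)^n\ge1/3.\tag{B2}
$$

**Choice of $S$.** Let $w$ maximize $\binom mw(9/4)^w$, and put $v=(2/3)^w$. Then $w=9m/13+\mathcal O(1)$ and

$$
\binom mw v^{-2}\ge\frac{3.25^m}{m+1}.\tag{B3}
$$

Let $R_x$ count how many of the $2N_U$ block settings see $x$, so that $\langle x|W|x\rangle=N_MR_x$.

On each signal qubit, we may choose which Pauli axis is called $Z$. Averaged over these choices, $\mathbb ER_x$ equals $2N_Uv$ for each $x$ of weight $w$. Fix a choice for which the average of $\mathbb ER_x$ over these strings is at most $2N_Uv$, and let

$$
S=\{x:\ |x|=w,\ \mathbb ER_x\le4N_Uv\}.
$$

Markov's inequality gives $D\ge\frac12\binom mw$. The axes and the set $S$ depend only on the law of the settings.

**Information operator.** The count $R_x$ is a sum of $N_U$ independent variables with values in $\{0,1,2\}$. By Eq. (B2), $N_Uv\ge1/3$. For $x\in S$, it follows that

$$
\mathbb ER_x^2\le(\mathbb ER_x)^2+2\,\mathbb ER_x\le16(N_Uv)^2+8N_Uv\le40(N_Uv)^2 .
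$$

Since $W$ is diagonal, $\mathbb E\|\Pi W\Pi\|_2\le\sqrt{40D}\,Nv$.

We may assume $\varepsilon N\le3.25^{n/2}$, since otherwise the theorem holds. We have $\ln D=(h(9/13)+o(1))n$ with $h(9/13)>0.617$, and

$$
\tfrac{24}{25}\cdot0.617>0.592>\tfrac12\ln3.25.
$$

Condition 2 of Lem. 1 thus holds for large $n$. The lemma and Eqs. (B3) and (B1) give

$$
N\ge\frac{n\sqrt D}{120\sqrt{40}\,\varepsilon v}=\Omega\!\left(\frac{\sqrt n\,3.25^{m/2}}{\varepsilon}\right)=\Omega\!\left(\frac{3.25^{n/2}}{n\varepsilon}\right).\qquad∎
$$

### 2. Proof of Thm. 3

The following consequence of Lem. 1 allows any dependence between settings. It holds for arbitrary $k$, $a$, $q$ and arbitrary bases, and we use it again in Appx. C.

**Lemma 7.** *Fix $\alpha\in(0,1)$ and let $\kappa=\operatorname{diag}(1-\alpha,\alpha)$. Let $S$ contain all strings of weight $w$, where $w$ is a mode of $\mathrm{Bin}(m,\alpha)$. Assume the hypotheses of Lem. 1. Suppose that each setting, considered alone, has independent bases on the signal qubits, all drawn from one common law. Put $\lambda=\mathbb E\|\kappa^{1/2}W^{(1)}\kappa^{1/2}\|_2$. Then*

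$$
N=\Omega\left(\sqrt n\,\lambda^{-m}/\varepsilon\right).
$$

*Proof.* The probability of the mode is $p=\Omega(n^{-1/2})$, and $\kappa^{\otimes m}\Pi=(p/D)\Pi$. Compression by $\Pi$ does not increase the Hilbert–Schmidt norm, so

$$
\frac pD\,\|\Pi W_t\Pi\|_2\le\left\|(\kappa^{1/2})^{\otimes m}\,W_t\,(\kappa^{1/2})^{\otimes m}\right\|_2 .
$$

The right side factorizes over the qubits and has mean $\lambda^m$. The triangle inequality gives $\mathbb E\|\Pi W\Pi\|_2\le2ND\lambda^m/p$. Now apply Eq. (4). ∎

To prove Thm. 3, rotate the protocol by one uniformly random product Clifford unitary. Each setting is then uniform on $\{X,Y,Z\}^n$. For $\alpha=\frac12(1+1/\sqrt7)$,

$$
\lambda=\frac{1-\alpha}3+\frac23\sqrt{\alpha^2+(1-\alpha)^2}=\frac{1+\sqrt7}6=\frac1{\sqrt7-1}.
$$

We may assume $\varepsilon N\le(\sqrt7-1)^n$. Since $1/2<\alpha<9/13$, we have $h(\alpha)>h(9/13)$, and condition 2 holds as before. Lem. 7 and Eq. (B1) complete the proof. ∎

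## Appendix C: DIPE with single-qubit Haar ensemble

We use the fact that the component $z$ of a Haar-random axis along a fixed direction is uniform on $[-1,1]$.

### 1. Proof of Thm. 4

Suppose that $\varepsilon N<2.5^{n/2}$. Rotate the protocol by one Haar-random product unitary, so that each setting has independent Haar-random axes. Take

$$
k=\lceil n/\sqrt{\ln n}\,\rceil,\qquad q=1/4,\qquad\alpha=3/4,
$$

with any product vector $a$ and with $S$ as in Lem. 7.

For $j>0$, we have $\int_0^1(1-z^2)^j\,dz\le j^{-1/2}$. Markov's inequality with $j=\sqrt n$ gives

$$
\mathbb P\left(\gamma_t^2>\tfrac1{4n}\right)\le(4n)^{\sqrt n}\,n^{-k/4}=e^{-\Omega(n\sqrt{\ln n})}.
$$

A union bound over the $2N\le2\cdot4^n$ settings proves condition 1. Condition 2 holds because $m=n-o(n)$, $h(3/4)>0.56$ and $\frac12\ln2.5<0.46$.

It remains to bound $\lambda$. For an axis with third component $z$, the eigenvalues of $W^{(1)}$ are $(1\pm z)/(1\pm z/2)$. The corresponding diagonal entries of $\kappa$ are $(1\mp z/2)/2$. Hence

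$$
\operatorname{Tr}[\kappa W^{(1)}]=\frac{4-3z^2}{4-z^2},\qquad\det(\kappa W^{(1)})=\frac{3(1-z^2)}{4(4-z^2)}.
$$

For a $2\times2$ Hermitian matrix, $\|M\|_2^2=(\operatorname{Tr}M)^2-2\det M$. Therefore

$$
\Phi(z):=\|\kappa^{1/2}W^{(1)}\kappa^{1/2}\|_2^2=\frac{20-33z^2+15z^4}{2(4-z^2)^2}.
$$

We apply the Cauchy–Schwarz inequality with the weight $8-5z^2$, whose integral over $[0,1]$ is $19/3$. Partial fractions give

$$
\frac{\Phi(z)}{8-5z^2}=\frac{35/72}{8-5z^2}+\frac{101/72}{4-z^2}-\frac{16/3}{(4-z^2)^2},
$$

and so

$$
\int_0^1\frac{\Phi(z)\,dz}{8-5z^2}=\frac{35\operatorname{artanh}\sqrt{5/8}}{72\sqrt{40}}+\frac{53}{288}\ln3-\frac29=0.06242\ldots<\frac1{16}.
$$

Thus $\lambda^2=\big(\int_0^1\sqrt\Phi\,dz\big)^2<19/48$, and Lem. 7 gives $\varepsilon N=\Omega((48/19)^{m/2})$. Since $48/19>2.5$ and $m=n-o(n)$, this contradicts our supposition for large $n$. ∎

### 2. Proof of Thm. 5

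Put $\varepsilon=\delta=10^{-3}$ and $T=N_UN_M^2$. We may assume $c\ge3.3$. Thm. 4 already gives $N\ge1.58^n$. A bar denotes an average over the $N_U$ sampled settings.

For a given input pair and a setting $U$ whose axes have third components $z_1,\dots,z_n$, define

$$
\mu_U=\mathbb E[f\mid U],\qquad C_U=\mathbb E\left[\mathbb E[f\mid\boldsymbol s,U]^2+\mathbb E[f\mid\boldsymbol t,U]^2\,\middle|\,U\right],\qquad A_U=\prod_{i=1}^n\frac{5+3z_i^2}2 .
$$

The quantity $A_U$ does not depend on the input.

**Step 1: a product input forces small shot noise.** Let $\rho=\sigma=|0^n\rangle\langle0^n|$. Given $U$, the signs $s_i,t_i$ are independent with mean $z_i$. One-qubit computations give

$$
\mathbb E[f^2\mid U]=A_U,\quad\mathbb EA_U=3^n,\quad\mathbb EA_U^2=9.2^n,\quad\mathbb EC_U=2(3/2)^n,\quad\mathbb Ef^4=11^n.\tag{C1}
$$

Repeat all shots independently with the same settings, and mark the new outcomes by primes. Set

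$$
d_{ljk}=f(\boldsymbol s_{l,j},\boldsymbol t_{l,k})-f(\boldsymbol s'_{l,j},\boldsymbol t_{l,k})-f(\boldsymbol s_{l,j},\boldsymbol t'_{l,k})+f(\boldsymbol s'_{l,j},\boldsymbol t'_{l,k}),
$$

and let $\mathcal D=T^{-1}\sum d_{ljk}$ and $\Sigma=\sum d_{ljk}^2$. The variable $\mathcal D$ is an alternating sum of four variables, each distributed as $\widehat X_f$. Hence $\mathbb P(|\mathcal D|>4\varepsilon)\le4\delta$.

Exchange each outcome with its primed copy independently with probability $1/2$. This preserves the law of the data and the value of $\Sigma$. Given the original data, it turns $\mathcal D$ into a quadratic polynomial in independent random signs, with second moment $\Sigma/T^2$.

By Bonami's lemma [15], the fourth moment of such a polynomial is at most $81$ times its squared second moment. The Paley–Zygmund inequality then gives $|\mathcal D|\ge\sqrt\Sigma/(2T)$ with conditional probability at least $1/144$. Consequently,

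$$
\mathbb P(\Sigma>64\varepsilon^2T^2)\le576\,\delta.\tag{C2}
$$

Each of the following holds with probability $1-o(1)$.

- $\bar A\ge2.9^n$. Concavity in $z^2$ gives $\mathbb E\ln\frac{5+3z^2}2\ge\frac13\ln25>\ln2.9$. Apply the arithmetic–geometric mean inequality and the law of large numbers.
- $\bar C\le2^n$. This follows from Eq. (C1) and Markov's inequality.
- $\Sigma$ is within $2.9^nT$ of its mean given the settings. Conditionally, each block contains at most $2N_M^3$ dependent ordered pairs of terms, and $\mathbb Ed_{ljk}^4\le256\cdot11^n$. The expected conditional variance is thus at most $512\,T^2\,11^n/N=o(2.9^{2n}T^2)$.

Expanding the square gives $\mathbb E[d_{ljk}^2\mid U_l=U]=4(A_U-C_U+\mu_U^2)$. The three events therefore imply $\Sigma\ge T\bar A$ for large $n$. With Eq. (C2), we conclude that

$$
\mathbb P(\bar A\le64\varepsilon^2T)\ge0.4.\tag{C3}
$$

This is a statement about the settings alone.

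**Step 2: GHZ inputs force many settings.** Let $G_\pm$ be the projectors onto $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$, and consider the four input pairs formed from them. Since $G_\pm\preceq|0^n\rangle\langle0^n|+|1^n\rangle\langle1^n|$, each pair has $\mathbb E[f^2\mid U]\le4A_U$.

By [5, Eqs. (18c)–(20)], each of the two terms in $\mathbb EC_U$ is the expectation of $R^{\otimes n}$ in a product of three input states. Here

$$
R=\tfrac32\mathbb F_{12}+\tfrac12\mathbb F_{13}+\tfrac12\mathbb F_{23}-\mathbb I,
$$

and $\mathbb F_{ij}$ swaps two qubits. The matrix entries of $R$ have modulus at most $3/2$. A product of three GHZ projectors expands into $64$ tensor powers of matrix units, with coefficients $\pm1/8$. Hence $\mathbb EC_U\le16(3/2)^n=o(N)$.

Counting coincident shot indices shows that the variance of $\widehat X_f$ given the settings is at most $4\bar A/T+\bar C/N$. By Eq. (C3), all four conditional variances are at most $10^{-3}$ with probability at least $0.39$.

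On this event, a conditional mean $\bar\mu$ more than $1/4$ from its target makes the estimator fail with conditional probability at least $1/2$. For each input pair, this can happen with probability at most $2\delta$. So, with probability at least $1/3$, all four conditional means are within $1/4$ of their targets $1,0,0,1$. Their alternating sum is then at least $1$.

By bilinearity, this alternating sum is $\bar\mu$ with both inputs replaced by $G_+-G_-=|0\rangle\langle1|^{\otimes n}+\text{h.c.}$ Since $|0\rangle\langle1|$ is traceless, only the term $(3/2)^n\prod_is_it_i$ of $f$ contributes. Its contribution in setting $U$ is at most $4Y_U$, where

$$
Y_U=\prod_{i=1}^n\tfrac32(1-z_i^2),\qquad\mathbb EY_U=1.
$$

We have shown that

$$
\mathbb P(\bar Y\ge1/4)\ge1/3.\tag{C4}
$$

We now use the truncation argument from importance sampling [16]. Under the law tilted by $Y_U$, the $z_i$ remain independent, and $n^{-1}\ln Y_U$ converges in probability to

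$$
h_*=\int_0^1\tfrac32(1-z^2)\ln\left[\tfrac32(1-z^2)\right]dz=\ln6-\tfrac53 .
$$

Since $c<18e^{-5/3}$, we can choose $h'$ with $\ln(c/3)<h'<h_*$. Then

$$
\mathbb E\left[Y_U\,\mathbf 1\{Y_U\le e^{h'n}\}\right]=o(1).
$$

Suppose that $N_U<(c/3)^n$. By Markov's inequality, the probability that some sampled $Y_U$ exceeds $e^{h'n}$ is at most $N_Ue^{-h'n}=o(1)$. Hence $\bar Y\to0$ in probability, contradicting Eq. (C4). Therefore $N_U\ge(c/3)^n$.

**Step 3: combining the two constraints.** We now have $N_U\ge1.1^n$, which is exponentially larger than $(9.2/9)^n$. By Eq. (C1) and Chebyshev's inequality, $\bar A\ge3^n/2$ with probability $1-o(1)$. Eq. (C3) then gives $T\ge3^n/(128\varepsilon^2)\ge3^n$. Finally,

$$
N^2=N_UT\ge(c/3)^n\,3^n=c^n.\qquad∎
$$
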